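\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\BK}{\mathbf{K}}
\newcommand{\BI}{\mathbf{I}}
\newcommand{\BM}{\mathbf{M}}
\newcommand{\BV}{\mathbf{V}}
\newcommand{\BA}{\mathbf{A}}
\newcommand{\BLam}{\mathbf{\Lambda}}
\newcommand{\Bone}{\mathbf{1}}
\newcommand{\cone}{\mathcal{C}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title[The Sum-Product Algorithm under Arbitrary Schedules]
{The Sum-Product Algorithm under Arbitrary Schedules:
Degree-$2$ Check Nodes and Girth}
\author{Claude}
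\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the sum-product algorithm when its messages may be updated in any order. For connected bipartite graphs with checks of degree $2$, bits of degree at least $2$ and more than one cycle, we determine which inputs converge to a given codeword under some schedule, and which do so under every fair schedule. The linear decision rules of all fair schedules have an explicit polytope as their closed convex hull. An extremal property of this polytope carries over to any bipartite graph of minimum degree at least $2$ and girth $2g\ge 6$: if the noise has squared norm at most $g$, the decoder's confidence in a wrong bit is bounded uniformly over all schedules. The constant $g$ is best possible for each graph of the first kind with $g\ge3$ and, at high signal-to-noise ratio, for each graph with $g\ge5$ whose bits have degree at least $3$.
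\end{abstract}

\maketitle

\section{Introduction}

The sum-product algorithm (SPA) prescribes how each message on a bipartite graph is computed from its neighbors, but it leaves open the order in which this is done. Most analyses use \emph{flooding}, in which all bit-to-check messages and then all check-to-bit messages are updated. Practical decoders often follow other schedules. In this article we ask how much of the decoder's verdict is determined by the graph and the received word, and how much is left to the schedule.

Brevik and O'Sullivan \cite{BO} solved flooding exactly on connected graphs in which all checks have degree $2$, all bits have degree at least $2$, and some bit has larger degree. The code is then a repetition code, and the SPA is linear in the vector $z$ of input log-odds. When the matrix of the recursion is primitive, the algorithm decodes by a weighted vote, the sign of $c\cdot z$, where $c$ comes from a Perron vector. One may read $c$ as a measure of the influence that the graph gives to each bit. But $c$ depends on the schedule too, and this suggests a question: \emph{which votes can a given graph be made to take?}

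For the same class of graphs, we show that the closed convex hull of the possible weight vectors is a polytope $P$ with an explicit list of inequalities. Some schedule converges to the all-$1$ word exactly when $c\cdot z>0$ for some $c\in P$. We also characterize the inputs on which every fair schedule converges to a given word, where \emph{fair} means that each message is updated infinitely often. On the Gaussian channel a vote with weights $c$ performs like a repetition code of length $(\sum c_\ell)^2/\sum c_\ell^2$. If the bipartite graph has $n$ bits and girth $2g\ge6$, the best schedule attains length $n$, and the infimum over schedules is exactly $g$. The lower bound is the hardest result of the article.

Checks of degree $2$ turn out to govern the general case. On any bipartite graph of minimum degree at least $2$ and girth $2g\ge6$, noise of squared norm at most $g$ cannot make the decoder arbitrarily confident of a wrong bit, whatever the schedule. Slightly more noise can, provided that the signal-to-noise ratio is high enough and the bits have degree at least $3$ (at least $4$ if $g=4$, and $5$ if $g=3$). This gives girth an exact meaning for finite-length decoding.

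The description of iterative decoding by multiplicities of bits in a computation tree, and the effective length used above, go back to Wiberg \cite{Wiberg}; see also \cite{FKV}. The same linear recursion is used to model trapping sets in \cite{SZ,BS}. The closest work that we know is that of Farsiabi and Banihashemi \cite{FB}, who derive the linear model for a given layered schedule, show that the order of the layers changes the error floor, and search for good orders. For a model with saturated messages, Tomasoni, Bellini and Ferrari \cite{TBF} use monotonicity to obtain a threshold on the least reliable input that holds for every order in which each message is updated once per iteration. Our barrier argument uses monotonicity in a similar way. We have not found an earlier description of what all schedules together can do. Girth bounds for pseudo-codewords \cite{KS} concern a different set of vectors: with checks of degree $2$, all pseudo-codewords are constant.

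Section~\ref{s:graphs} introduces the polytope and proves the girth inequality. Section~\ref{s:spa} defines the SPA with a schedule. Section~\ref{s:conv} contains the convergence theorems for checks of degree $2$, and Section~\ref{s:ex} gives examples. Section~\ref{s:general} treats checks of higher degree. Section~\ref{s:end} lists what remains open.

\section{A Cone Attached to a Graph}\label{s:graphs}

As in \cite{BO}, the edges of an undirected graph $G=(E,V,\sigma,\tau)$ come in conjugate pairs $e,\bar e$, with $e$ running from $\sigma(e)$ to $\tau(e)=\sigma(\bar e)$. We call such a pair a \emph{link}. Graphs are finite and have no loops, but they may have parallel links. A \emph{cycle} is a connected subgraph in which all vertices have degree $2$. A path is \emph{admissible} if no edge is followed by its conjugate. In a forest an admissible path is determined by its ends, so we have the following fact.
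\begin{equation}\label{e:two}
\parbox{0.85\textwidth}{If $G$ has no cycle shorter than $g$, two different admissible paths with the same start and the same end have total length at least $g$.}
\end{equation}
One of the two paths may be empty.

For a nonnegative vector $c\ne0$ we write $\abs{c}$ for the sum of its entries, $\norm{c}$ for its Euclidean norm, and
\[
W(c)=\abs{c}^2/\norm{c}^2 .
\]

\begin{definition}
The cone $\cone(G)$ consists of the $c\in\R^V$ for which there is a nonnegative $w\in\R^E$, called a \emph{witness}, with
\[
c_v=\sum_{\sigma(e)=v}w_e\quad(v\in V),
\qquad
w_e+w_{\bar e}\le\min(c_{\sigma(e)},c_{\tau(e)})\quad(e\in E).
\]
We put $P(G)=\{c\in\cone(G):\abs{c}=1\}$.
\end{definition}

The witnesses form a rational polyhedral cone, so $P(G)$ is a polytope. It can be described without them.

\begin{proposition}\label{p:hall}
A nonnegative vector $c$ lies in $\cone(G)$ if and only if, for every $S\subseteq V$,
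\[
\sum_{v\in S}c_v\ \le\sum_{\text{links }\{e,\bar e\}\text{ meeting }S}\min(c_{\sigma(e)},c_{\tau(e)}).
\]
\end{proposition}

\begin{proof}
A witness ships a supply $c_v$ from each vertex to the links at that vertex, each link having the stated minimum as its capacity. The inequalities are the max-flow min-cut conditions for this to be possible.
\end{proof}

\begin{definition}
An \emph{immersion} is a map of graphs $\pi:H\to G$ that is injective on the edges with any given source. It is \emph{unicyclic} if $H$ is nonempty and each component of $H$ has exactly one cycle. Its \emph{count vector} is given by $c(H)_v=\abs{\pi^{-1}(v)}$.
\end{definition}

An immersion sends admissible paths to admissible paths. A path in $H$ is determined by its image together with either one of its ends.

\begin{lemma}\label{l:imm}
The count vectors of unicyclic immersions lie in $\cone(G)$, and finitely many of them generate $\cone(G)$.
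\end{lemma}

\begin{proof}
Given $H$, orient each cycle, and orient all other links toward the cycles. Every vertex is the source of exactly one oriented link. Let $w_e$ count the oriented links over $e$. There are $w_e+w_{\bar e}$ edges of $H$ over $e$, and they have distinct sources and distinct termini. So $w$ is a witness for $c(H)$.

The cone of witnesses is generated by finitely many nonzero integer vectors. Given one, take $w_e$ vertices ``of type $e$'' over $\sigma(e)$, for each $e$. Join them, by edges over $e$, to distinct vertices over $\tau(e)$ that are not of type $\bar e$. This is possible since $w_e\le c_{\tau(e)}-w_{\bar e}$. No vertex is the source of two edges with the same image, and each component has as many links as vertices. We have built a unicyclic immersion with count vector $c$.
\end{proof}

The indicator vector of a cycle of length $g$ lies in $\cone(G)$ and has $W=g$. The main result of this section, Theorem~\ref{t:girth}, says that a shortest cycle minimizes $W$ when $g\ge3$. The next two lemmas describe a supposed counterexample.

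Assume, then, that $g\ge3$, that $G$ has no cycle shorter than $g$, and that $W<g$ somewhere on $P(G)$. In particular $G$ has no parallel links. Since $\norm{c}^2$ is strictly convex, every minimizer of $W$ on $P(G)$ is a vertex of $P(G)$. By Lemma~\ref{l:imm} we may choose a unicyclic immersion $H$ whose count vector $c$ minimizes $W$, and we choose one with the fewest vertices. Since $c$ spans an extreme ray of $\cone(G)$, the graph $H$ is connected.

Let $m=\max_v c_v$. From $\abs{c}^2<g\norm{c}^2\le gm\abs{c}$ we obtain
\begin{equation}\label{e:small}
\abs{c}<gm .
\end{equation}
Let $T$ be a component of the subgraph of $G$ induced on $\{v:c_v=m\}$, and let $s$ be its number of vertices. By \eqref{e:small} we have $s<g$, so $T$ is a tree. An \emph{arm} is an edge of $H$ whose source lies over $T$ and whose terminus does not.

\begin{lemma}\label{l:hub}
With these assumptions, the following hold.
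\begin{enumerate}
\item If $u\in T$ is adjacent to $v$, every vertex over $v$ has a neighbor over $u$. Hence the part of $H$ over $T$ consists of $m$ disjoint copies of $T$.
\item Every arm begins an infinite admissible path. Hence a copy of $T$ that misses the cycle of $H$ has exactly one arm, and a copy that meets the cycle has exactly two, both on the cycle.
\end{enumerate}
\end{lemma}

\begin{proof}
If the first claim fails, we may attach a new leaf over $u$. This adds $2m+1$ to $\norm{c}^2$ and $2\abs{c}+1$ to $\abs{c}^2$. It lowers $W$, because
\[
\frac{2m+1}{2\abs{c}+1}>\frac{m}{\abs{c}}\ge\frac{\norm{c}^2}{\abs{c}^2}.
\]
So the first claim holds, and the part of $H$ over $T$ is an $m$-fold cover of a tree.

An arm that begins no infinite admissible path is a bridge leading to a tree $U$. Suppose it lies over the edge from $u\in T$ to $v$. Since $c_v<m$, some vertex over $u$ has no neighbor over $v$, and we may attach a second copy of $U$ there. We may also delete $U$. Thus $c+c(U)$ and $c-c(U)$ are both count vectors of unicyclic immersions. Since $c$ spans an extreme ray, $c-c(U)$ is a multiple of $c$, contrary to the minimality of $H$.

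The edges of $H$ that begin infinite admissible paths are those on the cycle and those that point toward it. Each copy of $T$ is an induced subtree of $H$, and the count of its arms follows.
\end{proof}

Call the copies of $T$ with one arm, and their arms, \emph{pendant}. Let $a$ be the number of pendant copies and put $b=m-a$, so that there are $r=a+2b$ arms. Extend each arm to an infinite admissible path, with vertices $p_0,p_1,p_2,\dots$. Let $N=\abs{c}-sm$ be the number of vertices of $H$ that are not over $T$.

\begin{lemma}\label{l:arms}
Put $h=\lfloor (g-s)/2\rfloor$. The $rh$ vertices $p_1,\dots,p_h$, taken over all arms, are distinct and are not over $T$. Moreover $N\ge r(g-s)/2$, except possibly when $s=1$ and $g$ is even.
\end{lemma}

\begin{proof}
Two vertices of $T$ are joined in $T$ by an admissible path of length at most $s-1$. So \eqref{e:two} shows that $p_i$ is not over $T$ for $1\le i\le g-s$.

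Suppose that $p_i=p'_j$ with $i,j\ge1$, where the arms or the indices differ. Compare the image of $p_0\cdots p_i$ with the path that goes in $T$ from $\pi p_0$ to $\pi p'_0$ and then follows the image of $p'_0\cdots p'_j$. Both are admissible. They are different, since arms leave $T$ and a path in $H$ is determined by its image and its last vertex. Hence
\begin{equation}\label{e:meet}
i+j+\operatorname{dist}_T(\pi p_0,\pi p'_0)\ge g .
\end{equation}
This proves the first statement, and also the second when $g-s=2h$.

Now let $g-s=2h+1$ and $s\ge2$. The vertices $p_{h+1}$ are not over $T$, and by \eqref{e:meet} they differ from those already counted. Two arms can share this vertex only if $T$ is a path and they start over its two different ends. So no three arms share it, and $N\ge rh+r/2$.
\end{proof}

\begin{theorem}\label{t:girth}
Let $g\ge3$ and suppose that $G$ has no cycle shorter than $g$. Then
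\[
\abs{c}^2\ge g\norm{c}^2\qquad\text{for all }c\in\cone(G).
\]
\end{theorem}

\begin{proof}
First let $g=4$. A witness $w$ gives
\[
\norm{c}^2=\sum_e w_ec_{\sigma(e)}
\le\sum_{\text{links}}(w_e+w_{\bar e})\max(c_{\sigma(e)},c_{\tau(e)})
\le\sum_{\text{links}}c_{\sigma(e)}c_{\tau(e)} .
\]
For a nonnegative vector on a simple triangle-free graph, the last sum is at most $\abs{c}^2/4$, by the theorem of Motzkin and Straus \cite{MS}.

For $g\ne4$, suppose the theorem is false and take $H$ as above. Put $Q(c)=\abs{c}^2-g\norm{c}^2$, which is negative. We will delete some vertices to obtain a unicyclic immersion whose count vector $c'$ has $Q(c')\le Q(c)$. Then $Q(c')/\abs{c'}^2<Q(c)/\abs{c}^2$, that is, $W(c')<W(c)$. This is a contradiction.

\emph{Case 1: $N\ge r(g-s)/2$.} If $a=0$, then $r=2m$ and $\abs{c}=sm+N\ge gm$, contrary to \eqref{e:small}. So $a>0$. Delete the pendant copies of $T$. Since $m-b=a$ and $m+b=r$,
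\[
Q(c)-Q(c')=sa(2N+sr)-gsar\ge0 .
\]

\emph{Case 2: $N<r(g-s)/2$.} By Lemma~\ref{l:arms}, $T$ is a single vertex $u$ and $g=2k$, with $k\ge3$. Let $X$ be the set of vertices of $H$ that are not among $p_0,\dots,p_{k-1}$ for any arm, and let $D=\abs{X}$. Then
\[
\abs{c}=m+r(k-1)+D,\qquad D<r/2 .
\]
Every $p_k$ lies in $X$, by \eqref{e:two} and \eqref{e:meet}.

Let $\mu$ be the largest value of $c_v$ at a neighbor $v$ of $u$. By Lemma~\ref{l:hub}, there are $\mu$ arms over the edge from $u$ to that neighbor. Their vertices $p_k$ are distinct, by \eqref{e:two} applied to the images of the paths $p_1\cdots p_k$. The $b$ arms that follow the cycle of $H$ in a fixed direction also have distinct vertices $p_k$. So there are at least $\max(\mu,b)$ different vertices $p_k$.

Call a pendant arm \emph{blocked} if its $p_1$ has a neighbor $q$ other than $p_0$ and $p_2$. Let $t$ be the number of blocked arms, and choose one $q$ for each. Since $k+2<g$, the path $p_0p_1q$ is the only admissible path of length at most $k$ from a vertex over $u$ to $q$. So the chosen vertices are distinct, lie in $X$, and differ from every $p_k$. We conclude that
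\[
\mu+t\le D,\qquad t\le D-b<a/2 .
\]
In particular $a>0$.

Delete the $a$ pendant copies of $u$. Then delete $p_1$, which is now a leaf, from each of the $a-t$ pendant arms that are not blocked. Put $M=D+b$, and note that $M<r$. We have
\[
\abs{c}-\abs{c'}=2a-t,\qquad \abs{c}+\abs{c'}=2\bigl(r(k-1)+M\bigr)+t .
\]
Let $v$ be a neighbor of $u$. A surviving vertex over $v$ is the terminus of a blocked arm or of an arm on the cycle, and each copy of $u$ has at most one neighbor over $v$. Thus $c'_v\le t+b$, and $c_v+c'_v\le\mu+t+b\le M$. It follows that $\norm{c}^2-\norm{c'}^2\le ar+(a-t)M$. Therefore
\begin{align*}
Q(c)-Q(c')&\ge 2(2a-t)\bigl(r(k-1)+M\bigr)-2k\bigl(ar+(a-t)M\bigr)\\
&=2(r-M)\bigl((k-1)(a-t)-a\bigr).
\end{align*}
This is positive, since $k\ge3$ and $t<a/2$.
\end{proof}

\section{The Sum-Product Algorithm with a Schedule}\label{s:spa}

Let $B$ be the bipartite graph of a binary check matrix, with edge set $E$ and a set $L$ of $n$ bit nodes. From now on every node of $B$ has degree at least $2$. Write $\sigma(e)$ for the bit node of $e$, and $e\sim f$ when $e$ and $f$ are different edges at the same check node. We use the logarithm of the odds of $1$, so positive values favor $1$. In the notation of \cite{BO}, the input is $z_\ell=\log u_\ell$.

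\begin{algorithm}[Scheduled Sum-Product Algorithm]\label{a:spa}\hfill
\begin{description}
\item[Input] A vector $z\in\R^L$, a threshold $\Theta>0$, and a \emph{schedule}, that is, an infinite sequence of the steps below.
\item[Initialization] Set $x_e=y_e=0$ for all $e\in E$.
\item[Bit-to-check step at $e$] Set
$x_e\leftarrow z_{\sigma(e)}+\sum_{f\ne e,\ \sigma(f)=\sigma(e)}y_f$.
\item[Check-to-bit step at $f$] Set $y_f$ so that
$\tanh(-y_f/2)=\prod_{e\sim f}\tanh(-x_e/2)$.
\item[Termination] The estimate at $\ell$ is $\hat z_\ell=z_\ell+\sum_{\sigma(e)=\ell}y_e$. As soon as $\abs{\hat z_\ell}>\Theta$ for all $\ell$, return the word that is $1$ where $\hat z_\ell>0$ and $0$ elsewhere.
\end{description}
\end{algorithm}

The termination rule is that of \cite{BO}, with $\Theta=\log(1/\epsilon)$. We ignore it when we discuss convergence.

\begin{definition}
A schedule is \emph{fair} if every step occurs in it infinitely often. It \emph{converges to $1$} on the input $z$ if all messages tend to $+\infty$, and \emph{to $0$} if all tend to $-\infty$. It has \emph{weight vector} $c$, where $c\ge0$ and $\abs{c}=1$, if it converges to $1$ whenever $c\cdot z>0$ and to $0$ whenever $c\cdot z<0$.
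\end{definition}

Suppose the all-$0$ word is sent over a Gaussian channel as $-\Bone$, and $-\Bone+\nu$ is received. The input is then
\begin{equation}\label{e:awgn}
z=\beta(\nu-\Bone),
\end{equation}
where $\beta$ is $2$ divided by the noise variance. A schedule with weight vector $c$ errs when $c\cdot\nu>1$. The probability of this is given by the formula for maximum-likelihood decoding of a repetition code, with $W(c)$ in place of the length.

Now suppose that all checks have degree $2$, and let $\bar e$ be the edge with $\bar e\sim e$. This makes $E$ the edge set of an undirected graph $G$ on $L$, whose girth is half that of $B$. The check-to-bit step becomes $y_{\bar e}\leftarrow x_e$. Following \cite{BO}, define $0$--$1$ matrices by
\[
\BLam_{e,\ell}=1\iff\sigma(e)=\ell,\qquad
\BK_{e,f}=1\iff\tau(f)=\sigma(e)\text{ and }f\ne\bar e .
\]
When $\BK_{e,f}=1$ we say that $f$ \emph{precedes} $e$. Put
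\[
F(x)=\BLam z+\BK x .
\]
An iteration of flooding replaces $x$ by $F(x)$. A \emph{pass} along $e$ updates $x_e$ and then $y_{\bar e}$. In a schedule made of passes, each pass replaces the single entry $x_e$ by $F(x)_e$.

If $w$ is a row vector and $c=w\BLam$, then $(w\BK)_e=c_{\tau(e)}-w_{\bar e}$. The cone of Section~\ref{s:graphs} therefore has a third description,
\begin{equation}\label{e:cone}
\cone(G)=\{w\BLam:\ w\ge0,\ w\BK\ge w\}.
\end{equation}
The vector in \cite[Theorem 4.1]{BO} is obtained by taking $w$ to be a left Perron vector of $\BK$.

\section{Convergence under All Schedules}\label{s:conv}

In this section we keep the hypotheses of \cite[\S4]{BO}:
\begin{itemize}
\item $B$ is connected and all of its checks have degree $2$;
\item all bits have degree at least $2$, and at least one has larger degree.
\end{itemize}
Under these hypotheses $\BK$ is irreducible and its Perron eigenvalue $\rho$ exceeds $1$ \cite[\S\S2, 4]{BO}.

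Our tool is a version of flooding that discards every message in favor of $0$. It plays the role that the Bellman--Ford algorithm plays in the detection of negative cycles.

\begin{algorithm}[Rectified Flooding]
Set $\phi^{(0)}=0$ and $\phi^{(t+1)}=\max\bigl(0,F(\phi^{(t)})\bigr)$, the maximum being taken in each entry.
\end{algorithm}

Since $F$ preserves order, the sequence $\phi^{(t)}$ is nondecreasing. Call $\phi\in\R^E$ a \emph{barrier} for $z$ if $\phi\ge0$ and $\phi\ge F(\phi)$.

\begin{lemma}\label{l:barrier}
A barrier exists if and only if $c\cdot z\le0$ for all $c\in P(G)$. If one exists, $\phi^{(t)}$ is constant for $t\ge\abs{E}$, and this constant is the least barrier. If none exists, every entry of $\phi^{(t)}$ tends to $\infty$.
\end{lemma}

\begin{proof}
By Farkas' lemma, the system $\phi\ge0$, $(\BI-\BK)\phi\ge\BLam z$ has no solution exactly when some $w\ge0$ has $w(\BI-\BK)\le0$ and $w\BLam z>0$. With \eqref{e:cone}, this proves the first statement.

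Any barrier dominates all $\phi^{(t)}$, and if the $\phi^{(t)}$ are bounded their limit is a barrier. So if there is no barrier, some entry tends to $\infty$. By irreducibility, all entries do.

Suppose that the limit $\phi$ is finite and put $\delta^{(t)}=\phi-\phi^{(t)}$. Since $\phi_e=F(\phi)_e$ wherever $\phi_e>0$, we have
\[
\delta^{(t+1)}=\min(\phi,\BK\delta^{(t)}).
\]
The supports of the $\delta^{(t)}$ decrease, and each determines the next. So they equal a fixed set $S$ for $t\ge\abs{E}$. Each edge of $S$ is preceded by an edge of $S$, and $\phi\ge\delta^{(t)}$. If $S$ were nonempty, the smallest entry of $\delta^{(t)}$ on $S$ could therefore never decrease after time $\abs{E}$. Since $\delta^{(t)}\to0$, the set $S$ is empty.
\end{proof}

\begin{theorem}\label{t:main}
Let $B$ satisfy the hypotheses of this section, and let $z$ be an input.
\begin{enumerate}
\item If $c\cdot z>0$ for some $c\in P(G)$, then some periodic fair schedule converges to $1$. It may be chosen to have a weight vector $c'$ with $c'\cdot z>0$.
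\item If $c\cdot z\le0$ for all $c\in P(G)$, the messages have an upper bound that does not depend on the schedule. In particular no schedule converges to $1$.
\item Every fair schedule converges to $0$ if and only if $\phi^{(\abs{E})}$ is a barrier and is not a fixed point of $F$. This is the case when $c\cdot z<0$ for all $c\in P(G)$.
\end{enumerate}
Replacing $z$ by $-z$ gives the same statements with $0$ and $1$ exchanged.
\end{theorem}

\begin{proof}
Define a \emph{greedy round} as follows: go through $E$ in a fixed order, and make the pass along $e$ only if it increases $x_e$. By induction, $x\ge\phi^{(t)}$ after $t$ greedy rounds.

(1) By irreducibility there is a cyclic sequence of edges, each preceding the next, that contains all of $E$. Let $\Omega$ consist of the passes along two laps of this sequence. By Lemma~\ref{l:barrier}, greedy rounds make all entries of $x$ as large as we like. Perform so many that $x$ is still positive after they are followed by $\Omega$. Record the resulting finite sequence of passes, and repeat it forever. This is a periodic fair schedule.

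On an arbitrary input $z'$, one period acts by $x\mapsto\BM x+\BV z'$. Here $\BM$ and $\BV$ are nonnegative integer matrices, and $\BV z>0$. We claim that all rows of $\BM$ have the same nonempty support. During a period, let $R_e$ be the set of initial entries on which $x_e$ currently depends. A pass along $e$ replaces $R_e$ by the union of the $R_f$ with $f$ preceding $e$. So these sets are never empty, and each set produced during $\Omega$ contains the one produced before it. After the first lap, every $R_e$ is contained in the last set produced, say $R$. Every set produced in the second lap therefore equals $R$. This proves the claim.

The columns of $\BM$ indexed by $R$ are thus positive, and the others are zero. Apply Perron's theorem to the $R\times R$ block, whose Perron eigenvalue $\theta$ is at least $1$. We obtain $\theta^{-i}\BM^i\to pq$, with $p$ a positive column vector and $q$ a nonzero nonnegative row vector. After $j$ periods,
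\[
x=\sum_{i<j}\BM^i\BV z'=\Bigl(\sum_{i<j}\theta^i\Bigr)\bigl((q\BV z')\,p+o(1)\bigr).
\]
If $q\BV z'\ne0$, all these entries tend to infinity with the sign of $q\BV z'$. So do the intermediate messages, since a period has bounded length and each pass adds an input to a nonempty sum of messages. Finally $q\BV z>0$. Thus $c'=q\BV/\abs{q\BV}$ is a weight vector, and $c'\cdot z>0$.

(2) Let $\phi$ be a barrier. By induction on the steps, $x_e\le\phi_e$ and $y_{\bar e}\le\phi_e$ at all times, under any schedule.

(3) Suppose some barrier $\phi$ has $\psi=\phi-F(\phi)\ne0$. For a fair schedule, let $\delta_e=\liminf(\phi_e-x_e)$, which lies in $[0,\infty]$. By fairness $\liminf(\phi_e-y_{\bar e})\ge\delta_e$, and then
\[
\delta\ge\psi+\BK\delta .
\]
If $\delta$ were finite, a positive left Perron vector $w$ of $\BK$ would give $w\delta\ge w\psi+\rho\,w\delta>w\delta$. So some entry of $\delta$ is infinite, and by irreducibility all are. The schedule converges to $0$.

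This proves sufficiency. It also covers the case in which $c\cdot z<0$ on $P(G)$. In that case $z+\gamma\Bone$ has a barrier for some $\gamma>0$, and it is a barrier for $z$ with $\psi>0$.

Conversely, if $\phi^{(\abs{E})}$ is not a barrier, then part (1) applies. If it is a barrier, $\abs{E}$ greedy rounds give $x=\phi^{(\abs{E})}$. If it is also a fixed point of $F$, no later step changes any message. So no fair continuation converges to $0$.
\end{proof}

\begin{corollary}\label{c:hull}
Every weight vector of a schedule lies in $P(G)$, and $P(G)$ is the closed convex hull of the weight vectors of periodic fair schedules.
\end{corollary}

\begin{proof}
If a weight vector $c'$ lay outside $P(G)$, some $z$ would have $c'\cdot z>0$ and $c\cdot z\le0$ on $\cone(G)$. This contradicts part (2) of the theorem. If some $c\in P(G)$ lay outside the closed convex hull, some $z$ would have $c\cdot z>0$ and $c'\cdot z<0$ on that hull, since an affine function on the simplex is the restriction of a linear one. This contradicts part (1).
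\end{proof}

We can now identify the best and the worst that a schedule can do. The best schedule begins with exact decoding on a spanning tree, a device familiar from \cite{WJW}.

\begin{theorem}\label{t:range}
Let $B$ satisfy the hypotheses of this section and have girth $2g$.
\begin{enumerate}
\item Some periodic schedule that updates each message once per period has weight vector $\Bone/n$. It is a maximum-likelihood decoder, with $W=n$.
\item If $g\ge3$, the infimum of $W$ over the weight vectors of fair schedules is $g$.
\item If $g\ge3$ and $\norm{\nu}^2<g$ in \eqref{e:awgn}, every fair schedule converges to $0$. For each $g'>g$ there is a $\nu$ with $\norm{\nu}^2<g'$ on which some periodic fair schedule converges to $1$.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) Choose a rooted spanning tree of $G$. Pass along its edges toward the root, starting at the leaves, and then along its edges away from the root, starting at the root. Complete the period with the remaining edges.

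Suppose first that the entries of $z$ sum to $0$. After the first passes on the tree, $x_e$ is $0$ off the tree. On the tree, it is the sum of $z$ over the side of $e$ that contains $\sigma(e)$. So $x_e+x_{\bar e}=0$ for all $e$, and all estimates are $0$. Hence $F(x)_e=\hat z_{\sigma(e)}-x_{\bar e}=x_e$, and the messages never change again. A general input is the sum of such a $z$ and a multiple of $\Bone$. On the input $\Bone$ all messages tend to $+\infty$, by Theorem~\ref{t:main}(3). The claim follows by linearity.

(2) By Corollary~\ref{c:hull}, the convex function $\norm{c}^2$ has the same supremum on the weight vectors as on $P(G)$. By Theorem~\ref{t:girth} this supremum is $1/g$.

(3) For $c\in P(G)$ we have $c\cdot\nu\le\norm{\nu}/\sqrt g<1$, so $c\cdot z<0$. For the converse, let $\nu$ be $1+\gamma$ times the indicator vector of a shortest cycle, with $\gamma>0$ small. Both statements now follow from Theorem~\ref{t:main}.
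\end{proof}

If damping is allowed, no convex hull is needed to fill the interior of the polytope. \emph{Damped flooding} is the iteration $x\leftarrow x+\BA(F(x)-x)$, started at $0$, where $\BA$ is diagonal with entries $\alpha_e\in(0,1)$.

\begin{proposition}\label{p:damp}
Every point in the relative interior of $P(G)$ is the weight vector of a damped flooding.
\end{proposition}

\begin{proof}
A left Perron vector of $\BK$ satisfies the inequalities in \eqref{e:cone} strictly. A linear map sends the relative interior of a convex set onto that of its image. So the given point is $w\BLam$ for some $w>0$ with $w\BK>w$. Put $\alpha_e=\gamma w_e/(w\BK-w)_e$, with $\gamma>0$ small. The matrix $\BM=\BI-\BA+\BA\BK$ is irreducible with positive diagonal, hence primitive. The positive vector $q=w\BA^{-1}$ satisfies $q\BM=(1+\gamma)q$. After $j$ iterations $x=\sum_{i<j}\BM^i\BA\BLam z$. As in the proof of Theorem~\ref{t:main}, the weight vector is $q\BA\BLam=w\BLam$.
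\end{proof}

\section{Examples}\label{s:ex}

\begin{example}
Let $G$ have two vertices joined by three links. By Proposition~\ref{p:hall}, $\cone(G)$ is spanned by $(2,1)$ and $(1,2)$. It is shown in \cite{BO} that flooding fails to converge when $2z_1+z_2$ and $z_1+2z_2$ have opposite signs. These are exactly the inputs from which suitable schedules reach both codewords. Since $W(2,1)=9/5<2$, the hypothesis $g\ge3$ in Theorem~\ref{t:girth} is necessary.
\end{example}

\begin{example}
Let $G=K_4$, on which flooding is a maximum-likelihood decoder. Take the triangle that avoids the first vertex, and attach to each of its corners a leaf over that vertex. This shows that $c=(3,1,1,1)$ lies in $\cone(G)$. The input $z=(3,-2,-2,-2)$ has negative sum on every cycle, including those through all four bits. Yet $c\cdot z>0$, so some periodic schedule converges to $1$. Also $W(c)=3$, so cycles need not be the only extremal vectors in Theorem~\ref{t:girth}.
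\end{example}

\begin{example}
Suppose every vertex of $G$ has degree at least $3$. For an edge $e$ from a vertex of degree $d$ to one of degree $d'$, take $w_e=1/d$. Then $w\BLam=\Bone$ and $(w\BK-w)_e=1-1/d-1/d'>0$. By the proof of Proposition~\ref{p:damp}, the local rule
\[
\alpha_e=\frac{\gamma d'}{dd'-d-d'},\qquad 0<\gamma<1,
\]
makes damped flooding a maximum-likelihood decoder, however irregular the connected graph $G$ may be.
\end{example}

\begin{example}\label{x:bsc}
On the binary symmetric channel, a majority on a cycle requires more than $g/2$ errors. Fewer can suffice to mislead the SPA. Let $g$ be even and let $s\ge3$ be odd, with $(2g-3)/5<s<g/2$. For instance, take $g=8$ and $s=3$.

Start with a path $T$ on $s$ vertices and further vertices $o,v_1,\dots,v_N$, where $N\ge2$. Join each $v_i$ to each end of $T$ by a new path of length $(g-s+1)/2$, and to $o$ by a new path of length $(s-1)/2$. A cycle through just one $v_i$ has length $g$. Any two of the three paths at a $v_i$ have total length at least $g/2$, so the girth is $g$.

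Form a unicyclic immersion by giving each of the $2N$ longer paths its own copy of $T$, except that the two from $v_1$ share a copy. It has $N\bigl(g+\tfrac32(s-1)\bigr)-(s-1)$ vertices, of which $(2N-1)s$ lie over $T$. Since $5s>2g-3$, these are a majority for large $N$. So if the $s$ bits of $T$ are flipped, some periodic schedule converges to the wrong codeword.
\end{example}

\section{Check Nodes of Higher Degree}\label{s:general}

We return to a general bipartite graph $B$ with all degrees at least $2$. Let $d$ be the largest degree of a check. The results of this section also hold for the \emph{min-sum algorithm}, in which $y_f$ has the same sign as in Algorithm~\ref{a:spa} and has magnitude $\min_{e\sim f}\abs{x_e}$. Put $\eta=\log(d-1)$ for the SPA and $\eta=0$ for min-sum.

In the SPA the quantities $q=\exp(-\abs{x_e})$ combine at a check by $(q,q')\mapsto(q+q')/(1+qq')$. This value lies between $\max(q,q')$ and $q+q'$. Consequently $y_f\le x_e$ if some input $x_e$ is positive, and otherwise $y_f\le0$ and $\exp y_f\le\sum_{e\sim f}\exp x_e$. For both algorithms, then, a check-to-bit step gives
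\begin{equation}\label{e:check}
y_f\le\max\bigl(0,\max_{e\sim f}x_e\bigr)
\qquad\text{and}\qquad
y_f\le\eta+\max_{e\sim f}x_e .
\end{equation}

The following lemma supplies the analogue of a barrier. Its proof replaces each check by a star of checks of degree $2$.

\begin{lemma}\label{l:star}
Let $B$ have girth $2g\ge6$. Let $z'=\beta\nu-\beta'\Bone$, where $\beta>0$ and $\beta\norm{\nu}\le\beta'\sqrt g$. Then there is a nonnegative $\phi\in\R^E$ with
\begin{equation}\label{e:gbar}
\phi_f\ \ge\ z'_{\sigma(e)}+\sum_{e'\ne e,\ \sigma(e')=\sigma(e)}\phi_{e'}
\qquad\text{whenever }e\sim f .
\end{equation}
\end{lemma}

\begin{proof}
Otherwise Farkas' lemma provides multipliers $w_{ef}\ge0$, one for each inequality, with the following property. If
\[
a_e=\sum_{f\sim e}w_{ef},\qquad b_e=\sum_{f\sim e}w_{fe},\qquad c_\ell=\sum_{\sigma(e)=\ell}a_e ,
\]
then $a_e+b_e\le c_{\sigma(e)}$ for all $e$, and $c\cdot z'>0$.

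At each check choose an edge $o$ for which $c_{\sigma(o)}$ is largest, and contract it. We obtain a graph $G$ on $L$, with a link between $\sigma(o)$ and $\sigma(e)$ for each $e\sim o$. A cycle of length $j$ in $G$ comes from a subgraph of $B$ that has at most $2j$ edges and is not a forest. So $G$ has no cycle shorter than $g$.

Give weight $a_e$ to the edge from $\sigma(e)$ to $\sigma(o)$, and weight $w_{oe}$ to its conjugate. The weights leaving a bit $\ell$ sum to $c_\ell$, and
\[
a_e+w_{oe}\le a_e+b_e\le c_{\sigma(e)}\le c_{\sigma(o)} .
\]
Thus $c\in\cone(G)$. Theorem~\ref{t:girth} gives $c\cdot z'\le\abs{c}\bigl(\beta\norm{\nu}/\sqrt g-\beta'\bigr)\le0$, a contradiction.
\end{proof}

\begin{theorem}\label{t:general}
Let $B$ have all degrees at least $2$ and girth $2g\ge6$. Run the SPA or the min-sum algorithm on the input \eqref{e:awgn}.
\begin{enumerate}
\item If $\norm{\nu}^2\le g$, the estimates have an upper bound that does not depend on the schedule. So for large $\Theta$, no schedule returns a wrong word.
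\item If $\norm{\nu}<(1-\eta/\beta)\sqrt g$, every fair schedule converges to $0$.
\item Suppose that $\beta>\eta$ and that every bit has degree at least $2+\lfloor g/(g-2)\rfloor$. For each $g'>g$ there is a $\nu$ with $\norm{\nu}^2<g'$ such that, for every $\Theta$, some periodic fair schedule returns a wrong word.
\end{enumerate}
\end{theorem}

The degree required in (3) is $5$ for $g=3$, is $4$ for $g=4$, and is $3$ for $g\ge5$.

\begin{proof}
(1) Apply Lemma~\ref{l:star} with $z'=z$. By induction on the steps, using the first inequality in \eqref{e:check}, we always have $y_f\le\phi_f$, and $x_e\le\phi_f$ for $e\sim f$.

(2) For small $\gamma>0$, the lemma applies to $z'=z+(\eta+\gamma)\Bone$. Take the resulting $\phi$. As in (1), $y\le\phi$ at all times. Suppose that $\delta=\min_f\liminf(\phi_f-y_f)$ is finite. Then eventually $y_f\le\phi_f-\delta+\gamma/2$ for all $f$. The sum in a bit-to-check step is nonempty. Use this bound for one of its terms and $y\le\phi$ for the others. By fairness and \eqref{e:gbar}, eventually
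\[
x_e\le\phi_f-\eta-\delta-\gamma/2\qquad\text{whenever }e\sim f .
\]
By fairness and \eqref{e:check}, eventually $y_f\le\phi_f-\delta-\gamma/2$ for all $f$. This contradicts the definition of $\delta$. So all $y_f$, and hence all $x_e$, tend to $-\infty$.

(3) Let $C$ be a cycle of length $2g$ in $B$. Let $\nu$ be $1+\gamma$ on the bits of $C$ and $0$ elsewhere, with $\gamma>0$ small. The input is $\beta\gamma$ on $C$ and $-\beta$ elsewhere. Obtain $B'$ by deleting the bits of $C$ and all checks adjacent to them.

Suppose that a bit outside $C$ is adjacent to $j\ge2$ deleted checks. Choose a bit of $C$ adjacent to each of them. These bits are distinct, since $B$ has no $4$-cycle, and they cut $C$ into $j$ arcs. By \eqref{e:two} each arc has length at least $2g-4$, so $j\le g/(g-2)$. Hence every bit of $B'$ has degree at least $2$ in $B'$.

Run flooding on $B'$ alone. If its check-to-bit messages are at most $-M\le0$, then by \eqref{e:check} they are at most $-M-(\beta-\eta)$ after one more iteration. So we can make them all at most $-M$, for any $M$ we choose. The cycle $C$ has no chord, so all other edges at its checks come from bits of $B'$. Update the bit-to-check messages on those edges; they are now at most $-M$.

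Next go $N$ times around $C$, updating only the messages in the direction of travel. As $M\to\infty$ with $N$ fixed, each check of $C$ passes on its input unchanged in the limit. So the $i$th check-to-bit message sent around $C$ tends to $i\beta\gamma$. Choose $N$ with $(N-1)g\beta\gamma>\Theta$, and then choose $M>\Theta$ large enough. The estimates on $C$ are positive throughout. At the end they exceed $\Theta$, and all other estimates are below $-\Theta$. The algorithm therefore terminates during this finite sequence of steps, with output $1$ on $C$. Append the steps not yet used, and repeat, to obtain a periodic fair schedule.
\end{proof}

\section{Concluding Remarks}\label{s:end}

We close with the limits of these results and the questions that they leave.

\subsubsection*{Balanced Schedules}
The guarantees in Theorems~\ref{t:main}, \ref{t:range} and~\ref{t:general} apply to flooding and layered schedules, and also to fair schedules chosen adaptively from the messages. The schedules that show sharpness update some messages far more often than others. We have not determined the worst schedule among those that update each message once per iteration. Also, Corollary~\ref{c:hull} identifies the closed convex hull of the undamped weight vectors, and not the set itself.

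\subsubsection*{Termination}
With checks of degree $2$, a bad schedule converges to the wrong codeword. Theorem~\ref{t:general}(3) says less. The decoder reaches any prescribed confidence in a wrong word, but that word need not be a codeword, and a decoder that tests the parity checks would go on running. We do not know whether the same noise always admits a fair schedule that never recovers.

\subsubsection*{The Binary Symmetric Channel}
A pattern of $s$ errors corresponds to $\norm{\nu}^2=4s$. So on the graphs of Section~\ref{s:conv} with $g\ge3$, every fair schedule corrects fewer than $g/4$ errors. Example~\ref{x:bsc} shows that about $2g/5$ errors can be too many. A shortest cycle is thus the worst case in the Euclidean norm, but need not be so in Hamming weight. What is the right constant between $1/4$ and $2/5$?

\end{document}
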